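\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Sn}{\mathbb S_n}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}

\begin{document}
\title{Optimal rates for varying-coefficient regression with sparse asynchronous longitudinal covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a varying-coefficient model in which some sparse longitudinal covariates are recorded together with the response and the others at different times. For twice differentiable coefficients, kernel weighting converges at the rate $n^{1/3}$, and Liu, Sun and Cao (2023) asked whether the synchronous rate $n^{2/5}$ can be reached. We construct an estimator from differences between nearby covariate visits of the same subject. It estimates all coefficients at the rate $(n/\log n)^{2/5}$, is asymptotically normal, and has a consistent variance estimator. The two groups of covariates may be correlated, no model for the trajectories is used, and the error may depend on past and future covariates. We prove that the logarithm cannot be removed. More generally, we find the minimax rate, with its exact logarithmic factors, as a function of the smoothness of the asynchronous covariate and of its number of visits. The rate $n^{2/5}$ is attainable precisely when this smoothness exceeds $3/2$ and subjects can have three covariate visits.
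\end{abstract}

\section{Introduction}

Longitudinal data are called asynchronous when a subject's response and covariates are recorded on different schedules. In the Alzheimer's Disease Neuroimaging Initiative, for example, brain images and cognitive scores come from separate visits, while age is known whenever a score is taken \citep{li2022}. A regression of the score on both variables then has a synchronous and an asynchronous covariate. Each subject has only a few visits, so the missing covariate values cannot be recovered subject by subject.

Early methods aligned the data by binning \citep{xiong2010} or used estimated covariance functions \citep{sent2013}. \citet{cao2015} weighted pairs of response and covariate visits by a kernel and obtained the rate $n^{1/3}$ for time-varying coefficients. Kernel weighting also underlies \citet{cao2016}, \citet{chen2017}, \citet{li2022} and the spline method of \citet{zhong2024}. Mixed covariates were treated by \citet{sun2023} for constant coefficients and by \citet{liu2023} for varying coefficients. The main theorem of \citet{liu2023} gives joint asymptotic normality at rates up to $n^{1/3}$. They reach $n^{2/5}$ for the synchronous coefficient under an orthogonality condition between the two groups of covariates. They conjecture a slower rate without that condition, and leave open whether $n^{2/5}$ is possible for the asynchronous coefficient. The functional calibration method of \citet{chang2023} does attain the synchronous rate, and it allows measurement error in the covariate. It relies on a principal component model for the trajectory. Regression on calibrated values also needs the error at one time to be uncorrelated with the covariate at other times, which a marginal mean model does not imply \citep{pepe1994}.

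In this paper we answer the question of \citet{liu2023} within their marginal model. Kernel weighting pays for a second smoothing dimension because a covariate visit rarely falls close to a response visit. Two close covariate visits are rarer still. However, the difference between the two recorded values is small, and for a differentiable covariate these effects cancel. Summing such differences over dyadic time lags replaces the second smoothing dimension by a factor $\log n$ in the variance. This gives the rate $(n/\log n)^{2/5}$ for all coefficients, and we show that no estimator does better.

We then vary the smoothness of the asynchronous covariate. The optimal rate changes form at smoothness $1/2$, $1$ and $3/2$, and our upper and lower bounds agree up to constants, including at these three values. The lower bounds hold for the synchronous coefficient as well. Thus correlation between the covariates does slow down its estimation, but for differentiable covariates only by a logarithmic factor.

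The construction borrows several known devices. Telescoping over scales is the idea of multilevel Monte Carlo \citep{heinrich2001,giles2008}. Spacings of order statistics take the place of an unknown design density, as in \citet{lewbel2007}. Our strata are statistically equivalent blocks \citep{tukey1947}, and variances are estimated from two units per stratum, as in survey sampling \citep{cochran1977}.

Section 2 presents the estimator, its limit distribution and the minimax rates. Section 3 discusses the scope of the results. The Appendix contains the proofs.

\section{Estimation and inference}

For subject $i=1,\dots,n$, we record the response $Y_i$ and the covariate $X_i\in\mathbb R^p$ at distinct times $T_{ij}$, $j\le L_i$, and the covariate $Z_i\in\mathbb R^q$ at distinct times $S_{ik}$, $k\le M_i$. All times lie in $[0,1]$, and $L_i$ and $M_i$ are finite. The model is
\begin{equation}\label{model}
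E\{Y(t)\mid X(t),Z(t)\}=X(t)^T\beta(t)+Z(t)^T\gamma(t).
\end{equation}
Put $\theta=(\beta^T,\gamma^T)^T$, $C(t,s)=\{X(t)^T,Z(s)^T\}^T$, $A(t)=E\{C(t,t)C(t,t)^T\}$ and $\epsilon(t)=Y(t)-C(t,t)^T\theta(t)$. We estimate $\theta(t_0)$ at a fixed interior point, and fix $\tau>0$ with $[t_0-2\tau,t_0+2\tau]\subset[0,1]$.

We write $|\cdot|$ for the Euclidean norm of a vector or matrix and for the volume of a set, and $\|\cdot\|_j$ for the $L^j$ norm of a random variable. A map from an interval into a normed space belongs to $\cH(c,\Lambda)$ if its derivatives of orders $0,\dots,\lceil c\rceil-1$ are bounded by $\Lambda$, and the last of them is H\"older with exponent $c-\lceil c\rceil+1$ and constant $\Lambda$. Throughout, $r>0$ denotes the smoothness of $\theta$ and $a\in(0,2]$ that of $Z$.

\subsection{A multilevel approach}

Let $b_j=2^{-j}\tau$ and $I_j=(b_j/2,b_j]$, and let $\bar f_j$ be the average over $I_j$ of a function $f$ of the time lag. We reach lag zero through
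$$
f(0)\approx\bar f_{J+1}=\bar f_1+\sum_{j=1}^J(\bar f_{j+1}-\bar f_j).
$$
About $nhb_j^2$ subjects have a response visit within $h$ of $t_0$ and covariate visits at lags in both $I_j$ and $I_{j+1}$. Each supplies a difference of size $b_j$. Every term can therefore be estimated with variance of order $(nh)^{-1}$. The following steps do so without knowledge of the visit distribution. Take a bandwidth $h\le\tau/2$ with $nh\ge2$.

Step 1. A \emph{$k$-tuple} is a response time of a subject together with an ordered list of $k$ distinct covariate times of that subject. Draw at most one $k$-tuple from each subject, by a common randomized rule that looks only at the subject's visit times. Denote its response time by $T_i$, and its $k$ lags (response time minus covariate time) by $U_i\in\mathbb R^k$.

Step 2. Choose a \emph{scheme}. This is a finite family of disjoint boxes $B\subset[-\tau,\tau]^k$, each with an integer $\nu_B\ge1$ and a linear form $D_Bf(u)=\sum_{l=1}^kw_{Bl}(u)f(u_l)$, $u\in B$. Our main scheme has $k=2$, $J=\lceil\frac12\log_2(nh)\rceil$ and
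\begin{equation}\label{scheme}
B_j=I_j\times I_{j+1},\quad D_{B_j}f(u)=f(u_2)-1(j\ge1)f(u_1),\quad \nu_{B_j}=\lceil2^{(J-j)/2}\rceil,\quad 0\le j\le J.
\end{equation}

Step 3. Divide each side of $B$ into $\nu_B$ equal parts, giving $\nu_B^k$ cells. For a cell $G$, sort the times $T_i\in(t_0-h,t_0+\tau)$ with $U_i\in G$, and cut this interval at the third, sixth, ninth, \dots\ of them. Discard the last piece. Every other piece $(c,c')$ defines a \emph{stratum} $Q=(c,c')\times G$, which contains exactly two subjects.

Step 4. Let $F_i(t,s)$ be a function of $t$, $X_i(t)$, $Y_i(t)$ and $Z_i(s)$. For $U_i\in B$, the quantity
$$
V_i=K_h(T_i-t_0)\,|B|^{-1}\,D_B\{F_i(T_i,T_i-\cdot)\}(U_i),\qquad K_h(x)=K(x/h)/h,
$$
is observable. Write $V_{Q1}$ and $V_{Q2}$ for its two values in $Q$, and set
$$
\Sn F=\sum_Q|Q|\,(V_{Q1}+V_{Q2})/2 .
$$
We fit a local polynomial \citep{fan1996}. With $\pi(x)=(1,x,\dots,x^{\lceil r\rceil-1})^T$ and $R(t,s)=\pi\{(t-t_0)/h\}\otimes C(t,s)$, let
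\begin{equation}\label{est}
\hat\Gamma=\Sn(RR^T),\qquad \hat\rho=\hat\Gamma^{-1}\Sn(RY),
\end{equation}
where $\hat\rho=0$ if $\hat\Gamma$ is singular. The estimator $\hat\theta(t_0)$ consists of the first $p+q$ entries of $\hat\rho$. For risk bounds we use its projection $\tilde\theta(t_0)$ on the ball of radius $\Lambda$ about the origin.

When $Z$ has a derivative $\dot Z$, write $\dot C(t)=\{0^T,\dot Z(t)^T\}^T$ and
$$
\Psi(t)=\dot C(t)\epsilon(t)-C(t,t)\dot Z(t)^T\gamma(t).
$$
Our conditions are as follows.
\begin{enumerate}
\item[(C1)] Subjects are independent and identically distributed, and their visit times are independent of $(X,Z,Y)$.
\item[(C2)] On $[t_0-\tau,t_0+\tau]\times[-\tau,\tau]^k$, the drawn pair $(T,U)$ has a sub-probability density $\eta(t,u)$ that is positive and Lipschitz.
\item[(C3)] We have $\theta\in\cH(r,\Lambda)$, and $Z\in\cH(a,\Lambda)$ as a map into $L^4$. For all $t$, $\|X(t)\|_4\le\Lambda$, $\|Y(t)\|_4\le\Lambda$, and the eigenvalues of $A(t)$ are at least $1/\Lambda$.
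\item[(C4)] The kernel $K$ is a continuous symmetric density that vanishes outside $[-1,1]$.
\item[(C5)] The map $Z$ is continuously differentiable into $L^6$, and $\|X(t)\|_6$ and $\|Y(t)\|_6$ are bounded. The functions $A(t)$, $E\Psi(t)$ and $\Sigma(t)=\var\Psi(t)$ are continuous at $t_0$.
\end{enumerate}

Condition (C1) means that, given the visit times, the recorded values follow the corresponding finite-dimensional law of $(X,Z,Y)$, which we take to be measurable in the times. In particular $Y$ may contain white noise.

Condition (C2) with $k=2$ is our main addition to the assumptions of \citet{liu2023}, and Theorem~\ref{thm3} shows that a second covariate visit is indispensable. Suppose that, given $(L,M)$, the visit times are independent with positive Lipschitz densities $f_T$ and $f_S$, as in their simulations. A uniform draw then gives $\eta(t,u)=P(L\ge1,M\ge k)f_T(t)\prod_lf_S(t-u_l)$. Dependent visit times are also allowed. If no subject has more than $N$ tuples, drawing each with probability $1/N$ makes $\eta$ equal to the intensity of tuples divided by $N$. Condition (C2) for $k$ implies (C2) for $k-1$: keep the tuple only if $|U_k|\le\tau$, and delete $U_k$.

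Condition (A2) of \citet{liu2023} makes $E\{Z(s)Z(s')^T\}$ twice continuously differentiable, so that $Z$ is continuously differentiable in $L^2$. Conditions (C3) with $a=1$ and (C5) ask for no more smoothness of $Z$ than this, but measure it in higher moments. For Gaussian $Z$ this makes no difference. Condition (C3) imposes no smoothness on $X$ or $\epsilon$.

\begin{theorem}\label{thm1}
Assume \eqref{model} and (C1)--(C4) with $k=2$ and $a=1$, and use scheme \eqref{scheme}.

(i) If $h\log n\le1$, then
$$
E|\tilde\theta(t_0)-\theta(t_0)|^2\le c_1\Big\{h^{2r}+\frac{\log(nh)}{nh}\Big\},
$$
where $c_1$ depends only on $r,p,q,\Lambda,\tau,K$ and $\eta$.

(ii) If also (C5) holds, $nh\to\infty$ and $nh^{2r+1}/\log(nh)\to0$, then
$$
\Big\{\frac{nh}{\log(nh)}\Big\}^{1/2}\{\hat\theta(t_0)-\theta(t_0)\}\stackrel d\to N(0,\Upsilon),\qquad
\Upsilon=\frac{4\kappa}{3\eta_0\log2}A(t_0)^{-1}\Sigma(t_0)A(t_0)^{-1}.
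$$
Here $\eta_0=\eta(t_0,0)$, $N_l=\int K^l\pi\pi^T$, and $\kappa$ is the first diagonal entry of $N_1^{-1}N_2N_1^{-1}$. For $r\le2$, $\kappa=\int K^2$.
\end{theorem}

Theorem 1 of \citet{liu2023} has the normalization $(nh_1h_2)^{1/2}$. Here the second bandwidth is replaced by $1/\log(nh)$. For $r=2$, the choice $h=(\log n/n)^{1/5}$ improves the rate from $n^{1/3}$ to $(n/\log n)^{2/5}$. The familiar bandwidth $h=n^{-1/5}$ is admissible in part (ii) and gives a centered limit. For general $r$ the rate is $(n/\log n)^{r/(2r+1)}$, with no further smoothness of the covariates.

For inference, compute $\hat V_i$ as in Step 4 from $\hat F=R(Y-R^T\hat\rho)$. Let $\widehat{\var}\{\hat\theta(t_0)\}$ be the leading $(p+q)\times(p+q)$ block of the sandwich
$$
\hat\Gamma^{-1}\Big\{\frac14\sum_Q|Q|^2(\hat V_{Q1}-\hat V_{Q2})^{\otimes2}\Big\}\hat\Gamma^{-1}.
$$

\begin{proposition}\label{prop1}
Under the conditions of Theorem~\ref{thm1}(ii), $\{nh/\log(nh)\}\widehat{\var}\{\hat\theta(t_0)\}\to\Upsilon$ in probability.
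\end{proposition}

Wald intervals for $v^T\theta(t_0)$ therefore have the nominal asymptotic coverage whenever $v^T\Upsilon v>0$.

\subsection{Rougher and smoother covariates}

Say that the visit design has \emph{order} $m\in\{1,2,3\}$ if (C2) holds for $k=m$ and, when $m<3$, no subject has more than $m$ covariate visits. Order $3$ places no upper limit on the number of visits. Define
\begin{equation}\label{rates}
\delta_n=\left\{\begin{array}{lll}
n^{-1/(2+1/r+1/a)}, & m=1,\ \mbox{or}\ a<1/2, & \mbox{(a)}\\[2pt]
(n\log n)^{-1/(4+1/r)}, & m\ge2,\ a=1/2, & \mbox{(b)}\\[2pt]
n^{-1/(2/a+1/r)}, & m\ge2,\ 1/2<a<1, & \mbox{(c)}\\[2pt]
(n/\log n)^{-r/(2r+1)}, & m=2,\ a\ge1,\ \mbox{or}\ m=3,\ 1\le a<3/2, & \mbox{(d)}\\[2pt]
(n/\log\log n)^{-r/(2r+1)}, & m=3,\ a=3/2, & \mbox{(e)}\\[2pt]
n^{-r/(2r+1)}, & m=3,\ a>3/2. & \mbox{(f)}
\end{array}\right.
\end{equation}
Let $\mathcal P(r,a)$ be the class of laws of $(X,Z,Y)$ that satisfy \eqref{model} and (C3).

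\begin{theorem}\label{thm2}
Assume (C1), (C4) and a design of order $m$. In cases (e) and (f), assume $r\le2$. With $h=\delta_n^{1/r}$ and a scheme that does not depend on $\eta$,
$$
\sup_{\mathcal P(r,a)}E|\tilde\theta(t_0)-\theta(t_0)|^2=O(\delta_n^2).
$$
\end{theorem}

Cases (c) and (d) use scheme \eqref{scheme}, and the other schemes are given in Appendix~\ref{sec:pf2}. Case (b) covers Brownian and Ornstein--Uhlenbeck covariates. There, all of about $\log n$ dyadic distances to a second visit are equally informative, and averaging over them gains a logarithm. In cases (e) and (f), a third visit supplies a slope that removes the linear part of each difference.

\subsection{Optimality of the rates}

For lower bounds we must exclude designs in which visits cluster so strongly that the data are nearly synchronous.
\begin{enumerate}
\item[(C6)] For $k=0,1,2,3$, the expected number of $k$-tuples of a subject whose response time and lags fall in a Borel set $H\subset\mathbb R^{1+k}$ is at most a constant times $|H|$.
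\end{enumerate}
For independent visit times with bounded densities, this holds when $E\{L(1+M)^3\}<\infty$.

\begin{theorem}\label{thm3}
Assume (C1), (C6) and a design of order $m$. Let $r>0$ and $0<a\le2$, and let $\Lambda$ exceed a constant depending only on $r,a,p,q$. Then
$$
\liminf_{n\to\infty}\ \delta_n^{-2}\inf_{\hat g}\sup_{\mathcal P(r,a)}E\{\hat g-\gamma_1(t_0)\}^2>0,
$$
where the infimum is over all estimators, including those that know the design. The same holds with $\beta_1(t_0)$ in place of $\gamma_1(t_0)$.
\end{theorem}

Take $r=2$. With a single covariate visit, nothing faster than $n^{1/3}$ is possible even for $a=2$. With two or more visits and $a=1$, the optimal rate is $(n/\log n)^{2/5}$. The proof of this case uses a fixed Gaussian covariate process with a twice continuously differentiable covariance, so the covariance condition of \citet{liu2023} does not remove the logarithm. Within the range of \eqref{rates}, the rate $n^{2/5}$ is attainable if and only if $m=3$ and $a>3/2$.

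\section{Concluding remarks}

For a differentiable covariate that can be seen twice, asynchronous observation costs at most a logarithmic factor in model \eqref{model}. Theorems~\ref{thm2} and~\ref{thm3} give the exact minimax order for all $r\le2$, and for all $r>0$ in cases (a)--(d). In cases (e) and (f) with $r>2$ we have only the upper bound of Theorem~\ref{thm1}, so a logarithmic gap remains there.

The method uses the fact that $Z$ is recorded without error, as it is in \citet{liu2023}. The lower bounds in cases (a)--(e) use errors that are correlated with the covariate at other times, which \eqref{model} permits. They need not hold when the mean is specified given the whole trajectory, and so do not conflict with \citet{chang2023}.

Finally, we have optimized rates and not constants, and we make no claim about finite samples. Drawing one tuple per subject keeps the analysis simple but discards data. Averaging $\tilde\theta(t_0)$ over the draws removes the randomization and, by Jensen's inequality, preserves every risk bound.

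\appendix
\section{Proofs of main results}

The relation $\lesssim$ hides constants that do not depend on $n$, $h$, the box or the cell. In the risk bounds they are also uniform over $\mathcal P(r,a)$.

\subsection{Two lemmas}

Fix a scheme and put $\cM f=\sum_B|B|^{-1}\int_BD_Bf(u)\,du$. Given $F$, write $f_t(x)=F(t,t-x)$. Let $\Delta_B$ be the diameter of a cell of $B$. Suppose that, for $|t-t_0|\le h$ and all $u,u'$ in a common cell of $B$,
\begin{equation}\label{bounds}
\|\cM f_t-f_t(0)\|_2\lesssim e_0,\qquad \|D_Bf_t(u)\|_2\lesssim\sigma_B,\qquad \|D_Bf_t(u)-D_Bf_t(u')\|_2\lesssim\omega_B .
\end{equation}
Define
$$
e_1^2=\sum_B\frac{\sigma_B^2}{nh|B|},\qquad e_2=\sum_B\Delta_B\omega_B,\qquad e_3=\sum_B\frac{\sigma_B\nu_B^k}{n|B|},\qquad e=e_0+e_1+e_2+e_3 .
$$
Let $\cF$ be generated by the cut points and by the labels of the subjects at each cut point and inside each piece. Once the cut points and their labels are fixed, the event that prescribed subjects occupy prescribed pieces is a product event over the remaining subjects. Hence, given $\cF$, the subjects in the strata are independent, and for those in $Q$ the pair $(T,U)$ has density $\eta/\int_Q\eta$ on $Q$. By (C1) their processes keep the original law. We write $E_Q$ and $\var_Q$ for moments under this conditional law.

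\begin{lemma}\label{lem1}
Under (C1), (C2), (C4) and \eqref{bounds},
$$
\|\Sn F-E(\Sn F\mid\cF)\|_2\lesssim e_1,\qquad
\Big\|E(\Sn F\mid\cF)-\int K_h(t-t_0)EF(t,t)\,dt\Big\|_2\lesssim e_0+e_2+e_3 .
$$
\end{lemma}

\begin{proof}
Fix a cell $G\subset B$. Let $\ell_G(t)$ be the length of the piece containing $t$, whether or not it is discarded. If $\ell_G(t)>x$, then one of $(t-x/2,t)$ and $(t,t+x/2)$ lies in $(t_0-h,t_0+\tau)$ and contains at most two of the sorted times. The number $N$ of times in such an interval is binomial with success probability at least $c|G|x$. Thus $P(N\le2)\le4E2^{-N}\le4\exp(-cn|G|x/2)$, and
\begin{equation}\label{len}
\|\ell_G(t)\|_2\lesssim(n|G|)^{-1}.
\end{equation}
Since $\eta$ is bounded above and below, summing over the strata built on $G$ gives, for $v=2$,
\begin{equation}\label{mom}
\sum_{Q\ {\rm on}\ G}|Q|^vE_Q|V|^v\lesssim\Big(\frac{\sigma_B|G|}{|B|}\Big)^v\int K_h(t-t_0)^v\ell_G(t)^{v-1}\,dt .
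\end{equation}
By \eqref{len}, the right side has expectation $\lesssim\sigma_B^2|G|/(nh|B|^2)$. Summing over cells and boxes and using conditional independence proves the first bound.

Let $\mu(t,u)=K_h(t-t_0)|B|^{-1}ED_Bf_t(u)$ for $u\in B$. The integral of $\mu$ over all pieces, including the discarded ones, is $\int K_h(t-t_0)E\cM f_t\,dt$. This is within $O(e_0)$ of the target. If $\bar\eta_Q$ is the average of $\eta$ over $Q=(c,c')\times G$, then
$$
|Q|E_QV-\int_Q\mu=\bar\eta_Q^{-1}\int_Q\mu\,\{\eta-\bar\eta(t)\}+\bar\eta_Q^{-1}\int_Q\mu\,\{\bar\eta(t)-\bar\eta_Q\},
$$
where $\bar\eta(t)$ is the average of $\eta(t,\cdot)$ over $G$. The factor $\eta-\bar\eta(t)$ is $O(\Delta_B)$ and integrates to zero over $G$. In the first integral we may therefore replace $\mu(t,u)$ by $\mu(t,u)-\mu(t,u')$ for a fixed $u'\in G$. In the second, $|\bar\eta(t)-\bar\eta_Q|\lesssim c'-c$. The norm of the display is thus at most a constant times
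$$
\frac{|G|}{|B|}\int_c^{c'}K_h(t-t_0)\{\Delta_B\omega_B+\sigma_B\ell_G(t)\}\,dt .
$$
A discarded piece that meets $[t_0-h,t_0+h]$ has length at least $\tau/2$, so the integral of $|\mu|$ over it obeys the same bound. Sum over pieces, cells and boxes, and apply Minkowski's inequality with \eqref{len} and $|G|=|B|/\nu_B^k$.
\end{proof}

Let $\theta^*$ be the Taylor polynomial of $\theta$ at $t_0$ of degree $\lceil r\rceil-1$. Let $\rho_0$ stack the vectors $h^l\theta^{(l)}(t_0)/l!$, so that $R(t,s)^T\rho_0=C(t,s)^T\theta^*(t)$. Put $F_0=R(Y-R^T\rho_0)$. When $\hat\Gamma$ is invertible,
\begin{equation}\label{lin}
\hat\rho-\rho_0=\hat\Gamma^{-1}\Sn F_0 .
\end{equation}
By \eqref{model}, for $|t-t_0|\le h$,
\begin{equation}\label{bias}
EF_0(t,t)=\pi\{(t-t_0)/h\}\otimes A(t)\{\theta(t)-\theta^*(t)\}=O(h^r).
\end{equation}
For such $t$, the entries of $RR^T$ and $F_0$ are linear combinations, with bounded coefficients, of products of two coordinates of $\{X(t),Y(t),Z(s)\}$. By (C3), H\"older's inequality and the product rule, both choices of $F$ satisfy
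\begin{equation}\label{smooth}
f_t\in\cH(a,\Lambda')\ \mbox{as a map from $[-\tau,\tau]$ into $L^2$},
\end{equation}
with $\Lambda'\lesssim1$. This is the only property of $f_t$ that we use to verify \eqref{bounds}.

\begin{lemma}\label{lem2}
Assume \eqref{model} and (C1)--(C4). If \eqref{bounds} holds for $F=RR^T$ and $F=F_0$, then $E|\tilde\theta(t_0)-\theta(t_0)|^2\lesssim h^{2r}+e^2$.
\end{lemma}

\begin{proof}
The matrix $\Gamma=\int K(x)\{\pi(x)\pi(x)^T\}\otimes A(t_0+hx)\,dx$ dominates $\Lambda^{-1}N_1\otimes I$, so its eigenvalues exceed some $c>0$. Lemma~\ref{lem1} gives $\|\hat\Gamma-\Gamma\|_2\lesssim e$ and, with \eqref{bias}, $\|\Sn F_0\|_2\lesssim h^r+e$. On the event $|\hat\Gamma-\Gamma|\le c/2$, \eqref{lin} bounds the error by $2|\Sn F_0|/c$. The complement has probability $O(e^2)$, and on it the error is at most $2\Lambda$.
\end{proof}

\subsection{Proof of Theorem 1}

\emph{Part (i).} We treat scheme \eqref{scheme} for all $1/2<a\le1$. Put $b=(nh)^{-1/2}$, so that $b\asymp b_J$. Then $|B_j|\asymp b_j^2$, $\nu_{B_j}\asymp(b_j/b)^{1/2}$ and $\Delta_{B_j}\asymp(bb_j)^{1/2}$. The averages telescope to $\cM f=\bar f_{J+1}$. By \eqref{smooth} we may take $e_0=b^a$, $\sigma_{B_j}=b_j^a$ and $\omega_{B_j}=\Delta_{B_j}^a$. Therefore
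\begin{equation}\label{errs}
e_1^2\lesssim b^2\sum_{j=0}^Jb_j^{2a-2},\qquad e_2\lesssim b^{(1+a)/2}\le b^a,\qquad e_3\lesssim hb\sum_{j=0}^Jb_j^{a-1}\lesssim hJb^a\lesssim b^a .
\end{equation}
For $a=1$ we get $e^2\lesssim Jb^2$, and Lemma~\ref{lem2} proves (i).

\emph{Part (ii).} Put $s_n^2=Jb^2$. The bandwidth conditions give $J\to\infty$, $s_n\to0$, $h\log n\to0$ and $h^r=o(s_n)$. By Lemma~\ref{lem1}, \eqref{bias} and \eqref{errs},
\begin{equation}\label{first}
\hat\Gamma\stackrel p\to N_1\otimes A(t_0),\qquad E(\Sn F_0\mid\cF)=O_p(h^r+b)=o_p(s_n).
\end{equation}
From now on $V$ is built from $F_0$. We show that
\begin{equation}\label{condvar}
s_n^{-2}\var(\Sn F_0\mid\cF)\stackrel p\to\Omega:=\frac8{3\eta_0}N_2\otimes\Sigma(t_0).
\end{equation}
For a cell $G\subset B_j$, set
$$
H_G=\frac{nh|B_j|}{2|G|}\sum_{Q\ {\rm on}\ G}|Q|^2\var_QV ,
$$
and let $H_j$ be the average of $H_G$ over the cells of $B_j$. The left side of \eqref{condvar} equals $J^{-1}\sum_{j=0}^JH_j$. By \eqref{len} and \eqref{mom}, $\|H_G\|_2\lesssim1$. It is therefore enough to prove $E|H_j-\Omega|\to0$ along every sequence $j=j_n$ with $j\to\infty$ and $J-j\to\infty$.

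Take such a sequence and any cells $G=G_n\subset B_j$. Then $n|G|h\asymp b_j/b\to\infty$, and $G$ has diameter $o(b_j)$. The function $\Pi(t)=P(t_0-h<T\le t,\,U\in G)$ has derivative $\eta_0|G|\{1+o(1)\}$ uniformly on $(t_0-h,t_0+2h)$. It maps the sorted times to variables distributed as those order statistics of $n$ uniform variables that lie below $\Pi(t_0+\tau)$. Represent uniform spacings as independent exponential variables divided by their sum. The successive strata in $(t_0-h,t_0+2h)$ then have lengths $\zeta_l\{1+o_p(1)\}/(n\eta_0|G|)$, uniformly in $l$, where the $\zeta_l$ are independent gamma variables of shape $3$. As $N\to\infty$, almost surely,
$$
N^{-1}\sum_{l\le N}\zeta_l\to3,\qquad N^{-1}\sum_{l\le N}\zeta_l^2\to12,\qquad N^{-1}\max_{l\le N}\zeta_l^2\to0 .
$$
Hence, with probability tending to one, $(t_0-h,t_0+h)$ is covered by strata apart from the cut points, and their maximal length is $o_p(h)$. Moreover, for $-1\le x<2$,
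\begin{equation}\label{renew}
h^{-1}\int_{t_0-h}^{t_0+xh}n|G|\ell_G(t)\,dt\stackrel p\to\frac{4(1+x)}{\eta_0}.
\end{equation}

Write $x=(t-t_0)/h$. For $|x|\le1$,
$$
\partial_sF_0(t,s)=\pi(x)\otimes\big[\dot C(s)\{Y(t)-C(t,s)^T\theta^*(t)\}-C(t,s)\dot C(s)^T\theta^*(t)\big].
$$
By (C5), this is bounded in $L^3$ and equicontinuous in $s$. At $s=t$ it equals $\pi(x)\otimes\Psi(t)+O(h^r)$ in $L^3$. Let $d_G$ be the value of $u_1-u_2$ at the center of $G$. Then, uniformly in $|x|\le1$ and $u\in G$,
$$
\|D_{B_j}f_t(u)-d_G\,\pi(x)\otimes\Psi(t)\|_2=o(b_j).
$$
The function $K\pi$ is uniformly continuous, and the first two moments of $\Psi$ are continuous at $t_0$. So, uniformly over the strata $Q$ on $G$ that meet the support of $K_h(\cdot-t_0)$ and over the times $t$ in them,
$$
(h|B_j|)^2\var_QV=d_G^2K(x)^2\{\pi(x)\pi(x)^T\}\otimes\Sigma(t_0)+o_p(b_j^2).
$$
Since $|Q|^2=|G|^2\int_c^{c'}\ell_G(t)\,dt$, this and \eqref{renew} give
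$$
H_G=\frac{2d_G^2}{\eta_0|B_j|}N_2\otimes\Sigma(t_0)+o_p(1).
$$
The remainder is bounded in $L^2$, so it tends to zero in $L^1$. The convergence is uniform over the cells of $B_j$, because $G_n$ was arbitrary. Finally, $|B_j|=b_j^2/8$, and $(u_1-u_2)^2$ has average $b_j^2/6$ over $B_j$. The average of $d_G^2/|B_j|$ thus tends to $4/3$, which proves \eqref{condvar}.

Under (C5), $\|D_{B_j}f_t(u)\|_3\lesssim b_j$, so \eqref{mom} also holds for $v=3$. With \eqref{len} it yields
\begin{equation}\label{lyap}
E\sum_Q|Q|^3E_Q|V|^3\lesssim\sum_{j=0}^J\frac{b_j^3}{(nhb_j^2)^2}\lesssim b^3=o(s_n^3).
\end{equation}
Apply Lyapunov's theorem conditionally on $\cF$. By \eqref{first}, \eqref{condvar} and \eqref{lyap}, the conditional characteristic function of $s_n^{-1}\Sn F_0$ converges in probability to that of $N(0,\Omega)$. So does the unconditional one. Part (ii) follows from \eqref{lin}, \eqref{first} and $J\sim\log(nh)/(2\log2)$. \qed

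\subsection{Proof of Proposition 1}

The matrix $\Omega_n=\frac14\sum_Q|Q|^2(V_{Q1}-V_{Q2})^{\otimes2}$ has conditional mean $\var(\Sn F_0\mid\cF)$. Independent centered variables satisfy $E|\sum\xi_l|^{3/2}\le2\sum E|\xi_l|^{3/2}$ \citep{vonbahr1965}. Applying this conditionally to each entry, and using \eqref{condvar} and \eqref{lyap}, gives $s_n^{-2}\Omega_n\to\Omega$ in probability.

Next, $\hat V=V-V'(\hat\rho-\rho_0)$, where $V'$ is built from $RR^T$. By \eqref{len} and \eqref{mom}, $\sum_Q|Q|^2|V'_{Q1}-V'_{Q2}|^2=O_p(s_n^2)$. Since $\hat\rho-\rho_0=o_p(1)$, the Cauchy--Schwarz inequality shows that replacing $V$ by $\hat V$ changes $\Omega_n$ by $o_p(s_n^2)$. Now use \eqref{first}. \qed

\subsection{Proof of Theorem 2}\label{sec:pf2}

Let $n$ be large. Since $h^r=\delta_n$, by Lemma~\ref{lem2} it suffices to give a scheme with $e\lesssim\delta_n$ for functions satisfying \eqref{smooth}.

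\emph{Case (a).} Let $k=1$ and $b=\delta_n^{1/a}$, so that $nhb=\delta_n^{-2}$. Use the single box $[-b,b]$ with $Df(u)=f(u)$ and $\nu=1$. We may take $\sigma=1$, $\omega=b^{\min(a,1)}$ and, by symmetry of the box, $e_0=b^a$. Then $e_1\lesssim\delta_n$, $e_2\lesssim b^{1+\min(a,1)}\le b^a$ and $e_3\lesssim h\delta_n^2$.

\emph{Case (b).} Let $k=2$ and $b=\delta_n^2$, and choose $J$ with $b_J\asymp b^{1/3}$. Then $J\asymp\log n$ and $nhJb^2\asymp1$. For $J<j\le2J$ we have $b^{2/3}\lesssim b_j\lesssim b^{1/3}$, and we use two boxes:
$$
\begin{array}{lllll}
B & D_Bf(u) & \nu_B & \sigma_B & \omega_B\\ \hline
I_j\times(0,b]\quad & \{f(u_2)-f(u_1)\}/J\quad & 1 & b_j^{1/2}/J\quad & b_j^{1/2}/J\\
I_j\times I_0 & f(u_1)/J & \lceil b^{-1/3}\rceil\quad & 1/J & b^{1/6}/J
\end{array}
$$
Here $\cM f$ is the average of $f$ over $(0,b]$, so $e_0=b^{1/2}=\delta_n$. The cell diameters are $O(b^{1/3})$ and $\omega_B\lesssim b^{1/6}/J$ in both rows, so $e_2\lesssim b^{1/2}$. Also
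$$
e_1^2\lesssim\frac1{nhJb}+\frac1{nhJb^{2/3}}\lesssim b,\qquad e_3\lesssim\frac{b^{-4/3}}{nJ}\lesssim hb^{2/3}.
$$

\emph{Cases (c) and (d).} In case (c), \eqref{errs} gives $e\lesssim(nh)^{-a/2}=\delta_n$. Case (d) follows from Theorem~\ref{thm1}(i), because $\cH(a,\Lambda)\subset\cH(1,\Lambda)$ for $a\ge1$.

\emph{Cases (e) and (f).} Let $k=3$, $b=(nh)^{-1/2}$ and $J=\lceil\frac12\log_2(nh)\rceil$. Write $f[u_1,u_2]=\{f(u_1)-f(u_2)\}/(u_1-u_2)$, and let $x_j$ be the midpoint of $I_j$. For $3\le j\le J$ and $1\le l\le l_j:=\lceil j/4\rceil$, use two boxes, both with $\nu_j=\lceil j2^{(J-j)/2}\rceil$:
$$
\begin{array}{lll}
B & D_Bf(u) & \sigma_B\\ \hline
I_l\times I_j\times I_{j+1}\quad & \{f(u_3)-f(u_2)-(u_3-u_2)f[u_1,u_2]\}/l_j\quad & b_jb_l^{a-1}/l_j\\
I_l\times I_j\times I_0 & (x_{j+1}-u_2)f[u_1,u_2]/l_j & b_j/l_j
\end{array}
$$
Add the box $I_0\times I_3\times I_0$ with the form $f(u_2)$ and the integer $\nu_3$. Its contributions to $e_1$, $e_2$ and $e_3$ have the same order as those for $j=3$. All these boxes are disjoint.

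For each $(j,l)$ the two box averages add up to $(\bar f_{j+1}-\bar f_j)/l_j$. Hence $\cM f=\bar f_{J+1}$ and $e_0=b$. The first value of $\sigma_B$ is valid because the expression in braces equals $\int_{u_2}^{u_3}\{f'(x)-f[u_1,u_2]\}\,dx$, and $f[u_1,u_2]$ is an average of $f'$ over a subinterval of $(0,b_l]$. The second is valid because $f$ is Lipschitz. The two volumes have orders $b_lb_j^2$ and $b_lb_j$, so
$$
e_1^2\lesssim b^2\sum_{j=3}^Jl_j^{-2}\sum_{l=1}^{l_j}\Big(b_l^{2a-3}+\frac{b_j}{b_l}\Big)\lesssim b^2v_n=\delta_n^2,
$$
where $v_n=\log\log n$ if $a=3/2$, and $v_n=1$ if $a>3/2$.

Since $l\le j-2$, we have $u_1-u_2\ge b_l/4$. Thus $f[u_1,u_2]$ varies by $O(1/\nu_j)$ in $L^2$ within a cell. In both rows we may take $\omega_B=b_j/(\nu_jl_j)$, and $\Delta_B\lesssim1/\nu_j$. Also $\sigma_B\le b_j/l_j$ and $|B|\gtrsim b_j^{9/4}$. As $\nu_j\asymp j(b_j/b)^{1/2}$,
$$
e_2\lesssim\sum_j\frac{b_j}{\nu_j^2}\lesssim b,\qquad e_3\lesssim\frac1{nb^{3/2}}\sum_jj^3b_j^{1/4}\lesssim b\,(nh^5)^{1/4}.
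$$
For $r\le2$ we have $h^4\le\delta_n^2$, so $nh^5\le v_n$ and $e_3\lesssim\delta_n$. \qed

\subsection{Proof of Theorem 3}

Write $\delta=\delta_n$ and $h=\delta^{1/r}$. Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put $\chi_{t,b}(s)=\chi\{(s-t)/b\}$.

\emph{Reduction to two laws.} Let $Z^\circ$ be a centered Gaussian process of unit variance that lies in $\cH(a,\Lambda_0)$ as a map into $L^4$, with $\Lambda_0$ independent of $n$. Let $W_t$ be variables in its closed linear span such that
\begin{equation}\label{W}
E\{W_tZ^\circ(t)\}=1,\qquad \delta\|W_t\|_2\lesssim1 .
\end{equation}
Let $X_1,\dots,X_p,Z_2,\dots,Z_q$ be standard normal and constant in time, and let $\xi(t)$, $t\in[0,1]$, be standard normal. Take all of these independent of each other and of $Z^\circ$. Define two laws by
$$
Z_1(t)=X_1+Z^\circ(t),\qquad Y(t)=\pm\delta\chi_{t_0,h}(t)W_t+\xi(t).
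$$
Then $E\{W_t\mid X(t),Z(t)\}=Z_1(t)-X_1$. So \eqref{model} holds with $\gamma_1=-\beta_1=\pm\delta\chi_{t_0,h}$ and all other coefficients zero. Since $\delta=h^r$, both laws belong to $\mathcal P(r,a)$ for large $\Lambda$.

The visit times and covariates have the same distribution under the two laws. Given them, the responses of a subject are normal, with opposite means and a common covariance matrix that dominates the identity. For a fixed finite set $S$, define the seminorm $\iota_S(W)=\|E\{W\mid Z^\circ(s),s\in S\}\|_2$. The Kullback--Leibler divergence between the two samples is then at most $2n\delta^2\cI$, where
$$
\cI=E\sum_{j=1}^{L}1(|T_j-t_0|\le h)\,\iota_S(W_{T_j})^2 .
$$
Here the $T_j$ are the response times of one subject and $S$ is its set of covariate times. If the divergence is at most $c$, every test between the two laws errs with probability at least $\exp(-c)/4$ under one of them \citep[Theorem 2.2]{tsybakov2009}. The two values of $\gamma_1(t_0)$ are $2\delta$ apart, and so are those of $\beta_1(t_0)$. It therefore suffices to choose $Z^\circ$ and $W_t$ with
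\begin{equation}\label{goal}
n\delta^2\cI\lesssim1 .
\end{equation}

\emph{The covariate process.} For $\alpha>0$, let $\Xi_\alpha$ be the centered stationary Gaussian process on $\mathbb R$ with unit variance and spectral density $\varrho(x)\propto(1+x^2)^{-\alpha-1/2}$. For noninteger $\alpha$, the spectral representation shows that $\Xi_\alpha$ is H\"older of order $\alpha$ in $L^2$, and hence in $L^4$.

The map $\Xi_\alpha(s)\mapsto\exp(isx)$ extends to an isometry from the closed span of $\Xi_\alpha$ onto the Hermitian functions in $L^2(\varrho)$. For a smooth, compactly supported real function $\phi(s)=\int\exp(isx)\hat\phi(x)\,dx$, let $W(\phi)$ correspond to the complex conjugate of $\hat\phi/\varrho$. Then $W(\phi)$ is linear in $\phi$, $E\{W(\phi)\Xi_\alpha(s)\}=\phi(s)$ and $\|W(\phi)\|_2^2=\int|\hat\phi|^2/\varrho$. A change of variable gives
\begin{equation}\label{scale}
\|W[\phi\{(\cdot-t)/b\}]\|_2\le b^{-\alpha}\|W(\phi)\|_2,\qquad 0<b\le1 .
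\end{equation}

\begin{lemma}\label{lem3}
Let $Z^\circ=\Xi_\alpha$, $t\in[0,1]$, $0<b\le1$, and let $S\subset[0,1]$ be finite. Let $d_1\le d_2\le d_3$ be the distances from $t$ to the three nearest points of $S$, with $d_l=1$ if $S$ has fewer than $l$ points. Then
\begin{align}
\iota_S\{W(\chi_{t,b})\}&\lesssim1(d_1<b)(b\vee d_2)^{-\alpha},\label{i1}\\
\iota_S\{W(\chi_{t,b})\}&\lesssim1(d_1<b)(b\vee d_2)^{-1}(b\vee d_3)^{1-\alpha}\qquad\mbox{if }\alpha\ge1.\label{i2}
\end{align}
\end{lemma}

\begin{proof}
The conditional expectation of $W(\phi)$ depends only on the values of $\phi$ on $S$. So the left side is at most $\|W(g)\|_2$ for any smooth, compactly supported $g$ that agrees with $\chi_{t,b}$ on $S$. If $d_1\ge b$, take $g=0$. Now let $d_1<b$, and denote the nearest points by $s_1,s_2$. For \eqref{i1}, take $g=\chi_{t,b}$ if $d_2\le2b$ and $g=\chi_{t,b}(s_1)\chi_{t,d_2}$ otherwise, and apply \eqref{scale}.

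Put $d=b\vee d_2$. If $d_3\le2d$, then \eqref{i2} follows from \eqref{i1}. Otherwise $s_2$ exists, and we take $g=\lambda\chi_{t,d_3}$, where $\lambda$ is the affine function that agrees with $\chi_{t,b}$ at $s_1$ and $s_2$. Its slope is $O(1/d)$. This holds for $d_2\le2b$ because $\chi$ is Lipschitz, and for $d_2>2b$ because $|s_1-s_2|\ge d_2/2$. Consequently $|\lambda(t)|\lesssim1$. Applying \eqref{scale} to $\chi(x)$ and $x\chi(x)$ gives $\|W(g)\|_2\lesssim(1+d_3/d)d_3^{-\alpha}$, which proves \eqref{i2}.
\end{proof}

Let $\mu_*$ be Lebesgue measure on $[0,1]$ plus a unit mass at $1$. A response time together with its nearest covariate times, up to three of them, is a tuple. Hence (C6) gives, for every nonnegative measurable $\Phi$,
\begin{equation}\label{count}
E\sum_{j=1}^L1(|T_j-t_0|\le h)\Phi(d_1,d_2,d_3)\lesssim h\int\Phi\,d\mu_*^{\otimes3},
\end{equation}
where the distances are measured from $T_j$. We now verify \eqref{goal} case by case. Unless stated otherwise, \eqref{W} follows from \eqref{scale}.

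\emph{Order $m=1$.} Let $b=\delta^{1/a}$ and $Z^\circ(s)=(1-b^{2a})^{1/2}\zeta+b^a\Xi_{5/2}(s/b)$, with $\zeta$ an independent standard normal variable. Since $\Xi_{5/2}$ has two bounded derivatives in $L^4$, $Z^\circ$ has the required smoothness uniformly in $b$. Take $W_t=b^{-a}W(\chi_{t/b,1})$, built from $\Xi_{5/2}$. This variable is jointly Gaussian with $Z^\circ$ and independent of the other ingredients, which is all that the reduction uses. We have $E\{W_tZ^\circ(s)\}=\chi_{t,b}(s)$ and $\delta\|W_t\|_2\lesssim1$. With at most one covariate visit, $\iota_S(W_t)\le1(d_1<b)$. So $\cI\lesssim hb$, and $n\delta^2hb=1$.

\emph{Cases (a)--(c) with $m\ge2$.} Take $Z^\circ=\Xi_a$, $b=\delta^{1/a}$ and $W_t=W(\chi_{t,b})$. By \eqref{i1} and \eqref{count},
$$
\cI\lesssim hb\int(b\vee x)^{-2a}\mu_*(dx)\lesssim
\begin{cases}hb,&a<1/2,\\ hb\log(1/b),&a=1/2,\\ hb^{2-2a},&1/2<a<1.\end{cases}
$$
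In each case \eqref{goal} follows from \eqref{rates}.

\emph{Cases (d) and (e).} Take $Z^\circ=\Xi_\alpha$, with $\alpha=5/2$ if $m=2$ and $\alpha=\max(a,5/4)$ if $m=3$. Let $J$ be the largest integer with $2^{J\alpha}\delta\le1$, so that $J\asymp\log n$. For nonnegative weights $w_j$ with sum one, set
$$
W_t=\sum_{j=1}^Jw_jW(\chi_{t,2^{-j}}).
$$
For $j\le l$, direct integration gives
$$
\int(2^{-j}\vee x)^{-1}(2^{-l}\vee x)^{-1}\mu_*(dx)\lesssim2^j(1+l-j).
$$
Apply the triangle inequality for $\iota_S$, expand the square, and use \eqref{i2} and \eqref{count}. The integral over $d_1$ contributes $2^{-l}$, and we obtain
$$
\cI\lesssim h\sum_{j\le l\le J}w_jw_l\,2^{j-l}(1+l-j)\,q_l .
$$
Here $q_l=1$ if $m=2$, because then $d_3=1$, and $q_l=\int(2^{-l}\vee x)^{2-2\alpha}\mu_*(dx)$ if $m=3$.

In case (d), $q_l\lesssim1$. The weights $w_j=1/J$ give $\cI\lesssim h/J$, while $n\delta^2h=\log n$. In case (e), $q_l\lesssim l$. Put $H=\sum_{j\le J}1/j\asymp\log\log n$ and $w_j=1/(jH)$. Then $\cI\lesssim hH^{-2}\sum_{j\le J}1/j=h/H$, while $n\delta^2h=\log\log n$. Thus \eqref{goal} holds in both cases.

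\emph{Case (f).} Take $Z^\circ=\Xi_{5/2}$ and $W_t=Z^\circ(t)$, for which \eqref{W} is immediate. Then $\iota_S(W_t)\le1$, so $\cI\lesssim h$, and $n\delta^2h=1$. \qed

\begin{thebibliography}{99}
\bibitem[Cao et al.(2015)]{cao2015} Cao, H., Zeng, D. and Fine, J. P. (2015). Regression analysis of sparse asynchronous longitudinal data. \emph{J. R. Stat. Soc. B} 77, 755--776.
\bibitem[Cao et al.(2016)]{cao2016} Cao, H., Li, J. and Fine, J. P. (2016). On last observation carried forward and asynchronous longitudinal regression analysis. \emph{Electron. J. Stat.} 10, 1155--1180.
\bibitem[Chang et al.(2023)]{chang2023} Chang, X., Li, Y. and Li, Y. (2023). Asynchronous and error-prone longitudinal data analysis via functional calibration. \emph{Biometrics} 79, 3374--3387.
\bibitem[Chen and Cao(2017)]{chen2017} Chen, L. and Cao, H. (2017). Analysis of asynchronous longitudinal data with partially linear models. \emph{Electron. J. Stat.} 11, 1549--1569.
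\bibitem[Cochran(1977)]{cochran1977} Cochran, W. G. (1977). \emph{Sampling Techniques}, 3rd ed. Wiley.
\bibitem[Fan and Gijbels(1996)]{fan1996} Fan, J. and Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall.
\bibitem[Giles(2008)]{giles2008} Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 607--617.
\bibitem[Heinrich(2001)]{heinrich2001} Heinrich, S. (2001). Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, Lecture Notes in Comput. Sci. 2179, 58--67. Springer.
\bibitem[Lewbel and Schennach(2007)]{lewbel2007} Lewbel, A. and Schennach, S. M. (2007). A simple ordered data estimator for inverse density weighted expectations. \emph{J. Econometrics} 136, 189--211.
\bibitem[Li et al.(2022)]{li2022} Li, T., Li, T., Zhu, Z. and Zhu, H. (2022). Regression analysis of asynchronous longitudinal functional and scalar data. \emph{J. Amer. Statist. Assoc.} 117, 1228--1242.
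\bibitem[Liu et al.(2023)]{liu2023} Liu, C., Sun, Z. and Cao, H. (2023). Regression analysis of mixed sparse synchronous and asynchronous longitudinal covariates with varying-coefficient models. \emph{Electron. J. Stat.} 17, 3103--3142. arXiv:2305.17662.
\bibitem[Pepe and Anderson(1994)]{pepe1994} Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. \emph{Comm. Statist. Simulation Comput.} 23, 939--951.
\bibitem[\c{S}ent\"urk et al.(2013)]{sent2013} \c{S}ent\"urk, D., Dalrymple, L. S., Mohammed, S. M., Kaysen, G. A. and Nguyen, D. V. (2013). Modeling time-varying effects with generalized and unsynchronized longitudinal data. \emph{Stat. Med.} 32, 2971--2987.
\bibitem[Sun et al.(2023)]{sun2023} Sun, Z., Cao, H., Chen, L. and Fine, J. P. (2023). Regression analysis of longitudinal data with mixed synchronous and asynchronous longitudinal covariates. arXiv:2305.17715.
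\bibitem[Tsybakov(2009)]{tsybakov2009} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Tukey(1947)]{tukey1947} Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. \emph{Ann. Math. Statist.} 18, 529--539.
\bibitem[von Bahr and Esseen(1965)]{vonbahr1965} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\bibitem[Xiong and Dubin(2010)]{xiong2010} Xiong, X. and Dubin, J. A. (2010). A binning method for analyzing mixed longitudinal data measured at distinct time points. \emph{Stat. Med.} 29, 1919--1931.
\bibitem[Zhong et al.(2024)]{zhong2024} Zhong, R., Zhang, C. and Zhang, J. (2024). Locally sparse estimator of generalized varying coefficient model for asynchronous longitudinal data. \emph{Statist. Sinica} 34, 1903--1921.
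\end{thebibliography}

\end{document}
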